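\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\PR}{\mathsf{PR}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{\Large The Capacity Threshold of Linear Associative Memory:\\
A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery is needed to locate the capacity of a linear associative
memory? Barnfield, Kim, Nichani, Lee and Lu showed that a $d\times d$ matrix can
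store $n$ Gaussian key--target pairs under top-1 retrieval when $d^2/(n\log n)$
stays above $2$, and cannot when it stays below $2$. We give a short proof of
both directions. Achievability follows from one exact Gaussian formula, used
twice. Impossibility follows from Chebyshev's inequality: any retrieving memory
would force an average of independent random matrices to lie far from its mean.
The only outside inputs are three scalar tail bounds and the size of a net of
the sphere. The proof also narrows the transition window. In particular,
retrieval already fails when $d^2\le n(2\log n-12\log\log n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An associative memory should return a stored target when it is shown the
matching key. Early designs kept all the pairs in a single matrix
\citep{kohonen,anderson}, and such matrices now serve as a model of how language
models hold facts \citep{cabannes,nichani}.

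Given keys $v_1,\dots,v_n$ and targets $u_1,\dots,u_n$ in $\R^d$, a \emph{linear
memory} $W\in\R^{d\times d}$ gives target $j$ the score
\[
    s_{j,i}=u_j^\top Wv_i
\]
on query $i$. We call $s_{i,i}$ the signal and the other scores its competitors.
The memory achieves \emph{top-1 retrieval} if
\begin{equation}\label{eq:top1}
    s_{i,i}>s_{j,i}\qquad\text{for all }i\ne j.
\end{equation}
The data follow the Gaussian model
\begin{equation}\label{eq:model}
    u_1,\dots,u_n,v_1,\dots,v_n\ \overset{\text{i.i.d.}}{\sim}\ \N(0,I_d).
\end{equation}
Rescaling the vectors has no effect on \eqref{eq:top1}, so this is equivalent to
the usual normalization $\N(0,I_d/d)$. The main theorem of \citet{barnfield}
states that \eqref{eq:top1} passes from unsolvable to solvable at
$d^2=(2+o(1))\,n\log n$.

A heuristic count explains the constant. For the correlation matrix memory
$\sum_k u_kv_k^\top$, a typical signal lies $d/\sqrt n$ standard deviations above
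a typical competitor. About $ne^{-d^2/(2n)}$ competitors per query therefore reach
the level of the signal. When this number is small, the few queries that fail
can be repaired. When it is large, there are enough wrong answers to obstruct
every other memory as well. Since the count uses only the tail of a single
Gaussian variable, it raises a question:

\begin{center}
\emph{Can both directions be proved with little more than that tail bound?}
\end{center}

\subsection{Summary of main results}

We answer yes by reproving the theorem in full (Theorem~\ref{thm:main}). We keep
two strategic ideas of \citet{barnfield}: repair on reserved coordinates, and a
weighted sum of the inequalities \eqref{eq:top1}. We arrange them so that most
of the original estimates are no longer needed, and we use none of that paper's
lemmas. Its separate theory of tail-average learning is not treated here.

\paragraph{Achievability from one Gaussian formula.}
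We fix the targets and reserve coordinates of the keys only. The cross-talk in a
correlation matrix memory is then exactly Gaussian, up to the norm of the key
(Lemma~\ref{lem:cmm}). We write every pair on the main block, and write the weak
pairs again on the reserved block with one common weight. The same lemma handles
both passes. It replaces the moment generating functions of Gaussian products,
the variance computation, the margin-dependent weights and the Bernstein
inequality of the original proof.

\paragraph{Impossibility from one second moment.}
The original converse builds an exact linear dependence among the constraints.
It centers a random sum by solving a Mills-ratio equation for each query, finds
cancellation in its variance with Plackett's identity, and corrects the sum to
zero using symmetrization, contraction and a separation theorem. We give the sum
a bias instead, and show that every retrieving memory correlates with that bias.
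One threshold then serves all queries, and no correction is needed. The variance
needs no cancellation either: we bound every term in absolute value, because the
near-orthogonality of the keys already gains a power of $n$.

\paragraph{A narrower window.}
The same arguments give retrieval when
$d/\sqrt n\ge\sqrt{2\log n}+\log\log n$ (Proposition~\ref{prop:ach}) and exclude it
when $d^2/n\le2\log n-12\log\log n$ (Proposition~\ref{prop:imp}).

\subsection{Related work}

\paragraph{Storage capacity.}
\citet{nichani} showed that correlation matrix memory succeeds once $d^2/n$
exceeds a power of $\log n$. The constant $2$ was conjectured independently by
\citet{barnfield}, who went on to prove it, and by \citet{giorlandino}. The latter
also establish the rank-constrained threshold for a model with fresh competitors
at each query, and extend the repair construction to low rank. \citet{lee} give a
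second proof of the converse for \eqref{eq:model}. They bound the strongest
competitors uniformly in $W$, using a cover of the set of matrices and
conditioning on leading singular directions. Their result includes rank
constraints and partial recall, which ours does not. Our argument needs neither a
cover of matrices nor any information about the spectrum of $W$.

\paragraph{Sources of the method.}
The closest work is Section~2 of \citet{barnfield}. From it we take the two-block
repair and, for the converse, the held-out targets, the least-squares vectors
$x_i$, half-space weights, and the random matrix $\Xi$ that they define. Our
Lemma~\ref{lem:signal} plays the part of their uniform $\ell_1$ lower bound.
Repair on fresh coordinates goes back to work on the perceptron
\citep{kimroche,abbe}. The counting in Lemma~\ref{lem:signal} is a standard
small-ball argument \citep[cf.][]{mendelson}, and our last step is the variance
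bound behind Maurey's empirical method \citep{pisier}.

\subsection*{Notation}

Throughout, $L=\sqrt{2\log n}$ and $n$ is large. The letter $C$ and the constants
in $O(\cdot)$ are absolute, and ``with high probability'' means with probability
tending to one. Matrices carry the Frobenius inner product. We write $g$ for a
standard Gaussian variable, $\varphi$ for its density, and $\chi^2_q$ for a
chi-square variable with $q$ degrees of freedom.

We use four textbook facts \citep{vershynin,wainwright}. For $t>0$ and
$0<\varepsilon<1$,
\begin{align}
    \P(g\ge t)&\le\min\{e^{-t^2/2},\,\varphi(t)/t\},\label{eq:gauss}\\
    \P\big(|\chi_q^2/q-1|>\varepsilon\big)&\le2e^{-q\varepsilon^2/8},\label{eq:chi}\\
    \P\big(\mathrm{Bin}(m,p)\le(p-\varepsilon)m\big)&\le e^{-2\varepsilon^2m},\label{eq:bin}
\end{align}
and the unit sphere of $\R^d$ has an $\varepsilon$-net of at most
$(3/\varepsilon)^d$ points.

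\section{Top-1 retrieval: proof of the threshold}
\label{sec:top1}

Let $\PR$ be the event, under \eqref{eq:model}, that some
$W\in\R^{d\times d}$ satisfies \eqref{eq:top1}. No restriction is placed on how $W$
depends on the data.

\begin{theorem}[Top-1 threshold of Barnfield et al.]\label{thm:main}
Let $n$ and $d$ tend to infinity in any manner. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
    \item\label{it:ach} $\P(\PR)\to1$ whenever $\liminf d^2/(n\log n)>2$;
    \item\label{it:imp} $\P(\PR)\to0$ whenever $\limsup d^2/(n\log n)<2$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:cmm} gives the Gaussian formula, Section~\ref{sec:ach} proves
\ref{it:ach}, and Section~\ref{sec:imp} proves \ref{it:imp}. Two observations serve
both directions.

First, $\P(\PR)$ is nondecreasing in $d$, since a memory that uses only the first
few coordinates can be padded with zeros. It is therefore enough to prove
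Propositions~\ref{prop:ach} and~\ref{prop:imp} at the extreme integer $d$ that each
allows. So from now on $d\sim L\sqrt n$.

Second, put
\[
    \delta=L^3/\sqrt d=n^{-1/4+o(1)},
\]
which is smaller than every fixed power of $1/L$. If $q\ge d/L^2$, then
\eqref{eq:chi} gives
\begin{equation}\label{eq:conc}
    \P\big(|\chi^2_q/q-1|>\delta\big)\le2e^{-(\log n)^2/2}.
\end{equation}
This survives a union bound over polynomially many variables. In particular, if
$z_1,\dots,z_n$ are i.i.d.\ $\N(0,I_q)$, then the identity
$4\ip{x,y}=\norm{x+y}^2-\norm{x-y}^2$ shows that with high probability
\begin{equation}\label{eq:orth}
    \big|\ip{z_i,z_j}/q-\one\{i=j\}\big|\le\delta\qquad\text{for all }i,j.
\end{equation}

\subsection{Correlation matrix memory and its Gaussian cross-talk}
\label{sec:cmm}

We begin with the scores of a correlation matrix memory that stores only a
subset $A$ of the pairs. The targets are held fixed.

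\begin{lemma}[One pass]\label{lem:cmm}
Fix $u_1,\dots,u_n\in\R^d$ satisfying \eqref{eq:orth} in dimension $d$, a set
$A\subseteq[n]$, an integer $q\ge d/L^2$, and $\sigma\in(0,1/L]$ such that
\begin{equation}\label{eq:sigma}
    \sum_{k\in A}\ip{u_j,u_k}^2\le\sigma^2d^2q\qquad\text{for all }j.
\end{equation}
Let $z_1,\dots,z_n$ be i.i.d.\ $\N(0,I_q)$ and set
$W_A=\frac1{dq}\sum_{k\in A}u_kz_k^\top$. Then there are random variables
$g_{j,i}$, each centered Gaussian with variance at most $1$, such that with high
probability
\[
    u_j^\top W_Az_i=\one\{j=i\in A\}+\sigma g_{j,i}+O(\delta)
    \quad\text{and}\quad|g_{j,i}|\le2L\qquad\text{for all }i,j.
\]
The failure probability tends to zero uniformly in the fixed data.
\end{lemma}

\begin{proof}
Separating the term $k=i$ gives
\[
    u_j^\top W_Az_i
    =\one\{i\in A\}\,\frac{\ip{u_j,u_i}}{d}\,\frac{\norm{z_i}^2}{q}
     +\frac{\norm{z_i}}{\sqrt q}\,\sigma g_{j,i},
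\]
where
\[
    g_{j,i}=\frac1{\sigma d\sqrt q}\sum_{k\in A\setminus\{i\}}
            \ip{u_j,u_k}\,\frac{\ip{z_k,z_i}}{\norm{z_i}}.
\]
Given $z_i$, the ratios $\ip{z_k,z_i}/\norm{z_i}$ for $k\ne i$ are independent
standard Gaussians. Hence $g_{j,i}$ is centered Gaussian, with variance at most
$1$ by \eqref{eq:sigma}. By \eqref{eq:gauss}, the probability that some $|g_{j,i}|$
exceeds $2L$ is at most $2n^2e^{-2L^2}=2n^{-2}$. Outside that event
$|\sigma g_{j,i}|\le2$, and \eqref{eq:orth} for the $u_i$ and the $z_i$ gives the
claim.
\end{proof}

\subsection{Achievability by a second pass}
\label{sec:ach}

One pass leaves a small set of weak queries. Writing these pairs again on fresh
key coordinates raises their signals, and adds almost no cross-talk because
there are so few of them.

\begin{proposition}[Two passes suffice]\label{prop:ach}
If $d/\sqrt n\ge L+\log\log n$ for all large $n$, then $\P(\PR)\to1$. This implies
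Theorem~\ref{thm:main}\ref{it:ach}.
\end{proposition}

\begin{proof}
Put $h=\frac14\log\log n$, so that $d^2\ge n(L+4h)^2$. Split each key as
$v_i=(v_i^0,v_i^1)$, with blocks of dimensions $d_0=d-d_1$ and
$d_1=\lceil d/L^2\rceil$.

Given $u_j$, the sum $\sum_{k\ne j}\ip{u_j,u_k}^2$ has the law of
$\norm{u_j}^2\chi^2_{n-1}$. Under \eqref{eq:orth}, the remaining term $\norm{u_j}^4$
is $O(d^2)=O(\delta nd)$. So by \eqref{eq:conc}, with high probability the targets
satisfy both \eqref{eq:orth} and
\begin{equation}\label{eq:energy}
    \sum_{k=1}^n\ip{u_j,u_k}^2\le(1+O(\delta))\,nd\qquad\text{for all }j.
\end{equation}
Condition on such targets.

\subparagraph*{Step 1: Write every pair.}
Apply Lemma~\ref{lem:cmm} with $A=[n]$, $z_i=v_i^0$ and $\sigma=1/(L+3h)$.
Condition \eqref{eq:sigma} follows from \eqref{eq:energy}, because
\[
    \sigma^2d^2d_0\ge\Big(\frac{L+4h}{L+3h}\Big)^2\Big(1-\frac2{L^2}\Big)nd
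    \ge\Big(1+\frac1L\Big)nd.
\]
Let $W^0$ and $g_{j,i}$ be the resulting matrix and Gaussian variables. Define the
set of weak queries by
\[
    \B=\Big\{i:\ g_{i,i}<-h\ \text{ or }\ \max_{j\ne i}g_{j,i}>L+h\Big\}.
\]
By \eqref{eq:gauss}, $\P(i\in\B)\le e^{-h^2/2}+ne^{-(L+h)^2/2}\le2e^{-h^2/2}$, which is
smaller than every fixed power of $1/L$. By Markov's inequality,
$|\B|\le n/L^{13}$ with high probability.

\subparagraph*{Step 2: Write the weak pairs again.}
Condition also on the blocks $v_i^0$, assuming the conclusions of Step~1. This
fixes $\B$. Apply Lemma~\ref{lem:cmm} with $A=\B$, $z_i=v_i^1$ and $\sigma=L^{-3}$.
Condition \eqref{eq:sigma} follows from \eqref{eq:orth} and $n\le d^2/L^2$, because
\[
    \sum_{k\in\B}\ip{u_j,u_k}^2\le d^2\big(4+|\B|\delta^2\big)
    \le d^2\big(4+d/L^9\big)\le L^{-6}d^2d_1.
\]
With high probability, the resulting matrix $W^1$ has scores
$\one\{j=i\in\B\}+O(L^{-2})$.

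\subparagraph*{Step 3: Add the two passes.}
Place the blocks side by side to form the $d\times d$ matrix
$W=\big[\,(L+3h)W^0\ \ \ 4LW^1\,\big]$. Uniformly in $i\ne j$, its scores satisfy
\[
    s_{i,i}-s_{j,i}=L+3h+4L\,\one\{i\in\B\}-(g_{j,i}-g_{i,i})+o(1).
\]
The difference $g_{j,i}-g_{i,i}$ is at most $L+2h$ if $i\notin\B$, and at most $4L$
in any case. Every margin is therefore at least $h-o(1)>0$.
\end{proof}

\subsection{Impossibility via Chebyshev's inequality}
\label{sec:imp}

Let $r=\lceil n/L^2\rceil$ and $m=n-r$. We use the first $m$ pairs as queries and
hold out the last $r$ targets. To each held-out target $u_j$ we attach a
nonnegative combination $\Xi(u_j)$ of the matrices $(u_j-u_i)v_i^\top$. Every
retrieving memory has a nonpositive inner product with each $\Xi(u_j)$. We choose
the weights so that it also has a sizeable positive inner product with their
common expectation. The two facts are incompatible once the sample mean is close
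to the expectation.

\begin{proposition}[No memory succeeds]\label{prop:imp}
If $d^2/n\le2\log n-12\log\log n$ for all large $n$, then $\P(\PR)\to0$. This
implies Theorem~\ref{thm:main}\ref{it:imp}.
\end{proposition}

We first show that a retrieving memory cannot have small signals. The constant
here is unimportant.

\begin{lemma}[Signals are not small]\label{lem:signal}
With high probability, every $W$ with $s_{i,i}\ge s_{j,i}$ for all $i,j\le m$
satisfies
\[
    \min_{i\le m}s_{i,i}\ge0
    \qquad\text{and}\qquad
    \frac1m\sum_{i=1}^ms_{i,i}\ge\frac{\norm W_\F}{28}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $y$. Since $\P(g\ge1)>0.15>1/7$, the bound \eqref{eq:bin} shows
that $\ip{v_i,y}\ge1$ for at least $m/7$ indices $i\le m$, except with probability
$e^{-m/C}$. Take a union bound over a $(1/d)$-net of the sphere, of size
$(3d)^d=e^{o(m)}$. By \eqref{eq:orth}, moving $y$ by $1/d$ changes each $\ip{v_i,y}$
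by at most $2/\sqrt d$. Thus, with high probability,
\[
    \#\big\{i\le m:\ \ip{v_i,y}\ge\norm y/2\big\}\ge m/7
    \qquad\text{for every }y\in\R^d,
\]
and the same holds for the targets.

The statement for the targets gives
$s_{i,i}=\max_{j\le m}\ip{u_j,Wv_i}\ge\norm{Wv_i}/2$. Let $w_1,\dots,w_d$ be the rows
of $W$. The triangle inequality for the vectors $(|\ip{w_\ell,v_i}|)_{\ell\le d}$,
followed by the statement for the keys, gives
\[
    \sum_{i=1}^m\norm{Wv_i}
    \ge\bigg(\sum_{\ell=1}^d\Big(\sum_{i=1}^m|\ip{w_\ell,v_i}|\Big)^2\bigg)^{1/2}
    \ge\frac m{14}\norm W_\F.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:imp}]
Define $t>0$ by $t^2=2\log n-11\log\log n$. Then $t\le L$ and
$e^{t^2/2}=O(n/L^{11})$.

\subparagraph*{Step 1: Replace the targets by short vectors.}
Let $U=[u_1\ \cdots\ u_m]$ and $V=[v_1\ \cdots\ v_m]$. Let $\Pi$ be the orthogonal
projection of $\R^m$ onto the row space of $V$, and let $x_1,\dots,x_m$ be the
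columns of $U\Pi$. Since $\Pi V^\top=V^\top$,
\begin{equation}\label{eq:ls}
    \sum_{i=1}^mx_iv_i^\top=\sum_{i=1}^mu_iv_i^\top.
\end{equation}
Fix a unit vector $a\in\R^m$. By rotation invariance, $\norm{\Pi a}^2$ has the law
of $(g_1^2+\dots+g_d^2)/(g_1^2+\dots+g_m^2)$ for independent standard Gaussians
$g_\ell$. Given $V$, the variable $\norm{U\Pi a}^2$ has the law of
$\norm{\Pi a}^2\chi_d^2$. Three uses of \eqref{eq:conc} give
$\norm{U\Pi a}^2=(1+O(\delta))\,d^2/m$. Apply this to all the basis vectors $e_i$ and
all $(e_i\pm e_k)/\sqrt2$ with $i\ne k$. By polarization, with high probability
\begin{equation}\label{eq:xorth}
    \ip{x_i,x_k}=\frac{d^2}m\big(\one\{i=k\}+O(\delta)\big)
    \qquad\text{for all }i,k\le m.
\end{equation}
In particular, $\norm{x_i}^2=d^2/n+O(1)\le t^2-2$.

Now condition on the first $m$ pairs. Assume that they satisfy \eqref{eq:xorth}
and the conclusion of Lemma~\ref{lem:signal}, and that their keys and targets
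satisfy \eqref{eq:orth}. The held-out targets are still independent copies of
$u\sim\N(0,I_d)$, and expectations below are over $u$.

\subparagraph*{Step 2: Choose the weights.}
With $\bar x_i=x_i/\norm{x_i}$, set
\[
    \lambda_i(u)=\frac{\norm{x_i}}{\varphi(t)}\,\one\{\ip{u,\bar x_i}\ge t\},
    \qquad
    \Xi(u)=\frac1m\sum_{i=1}^m\lambda_i(u)\,(u-u_i)v_i^\top.
\]
Since $\E[g\,\one\{g\ge t\}]=\varphi(t)$, we have $\E[\lambda_i(u)\,u]=x_i$. By
\eqref{eq:gauss},
\[
    \theta_i:=\E\lambda_i(u)\le\norm{x_i}/t\le\sqrt{1-2/t^2}\le1-L^{-2}.
\]
Using \eqref{eq:ls}, we obtain
\[
    \E\,\Xi(u)=\frac1m\sum_{i=1}^m(x_i-\theta_iu_i)v_i^\top
    =\frac1m\sum_{i=1}^m(1-\theta_i)\,u_iv_i^\top.
\]
Suppose that $W$ satisfies \eqref{eq:top1}. Then $W\ne0$ and $\ip{W,\Xi(u_j)}\le0$
for every $j>m$, whereas Lemma~\ref{lem:signal} gives
\[
    \ip{W,\E\,\Xi(u)}=\frac1m\sum_{i=1}^m(1-\theta_i)s_{i,i}
    \ge\frac{\norm W_\F}{28L^2}.
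\]
By Cauchy--Schwarz, $\PR$ therefore implies an event that does not mention $W$:
\begin{equation}\label{eq:dev}
    \bigg\lVert\frac1r\sum_{j>m}\Xi(u_j)-\E\,\Xi(u)\bigg\rVert_\F\ge\frac1{28L^2}.
\end{equation}

\subparagraph*{Step 3: Bound the second moment.}
Since $\norm{u_i}^2\le2d$, we have $|\ip{u-u_i,u-u_k}|\le2\norm u^2+4d$. Hence
\begin{equation}\label{eq:expand}
    \norm{\Xi(u)}_\F^2\le\frac1{m^2}\sum_{i,k\le m}
    |\ip{v_i,v_k}|\,\lambda_i(u)\lambda_k(u)\,\big(2\norm u^2+4d\big).
\end{equation}
Fix $i,k$ and let $\rho=\ip{\bar x_i,\bar x_k}$. Thus $\rho=1$ if $i=k$, and otherwise
$\rho=O(\delta)$ by \eqref{eq:xorth}. The product $\lambda_i\lambda_k$ is at most
$2\pi L^2e^{t^2}$, and it vanishes outside the half-space
$H=\{u:\ip{u,\bar x_i+\bar x_k}\ge2t\}$. This half-space lies at distance
$b=t\sqrt{2/(1+\rho)}\le2L$ from the origin, so
\[
    \E\big[(2\norm u^2+4d)\one_H\big]=6d\,\P(g\ge b)+2b\,\varphi(b)
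    \le Cd\,e^{-t^2/(1+\rho)}.
\]
Consequently,
\[
    \E\big[\lambda_i(u)\lambda_k(u)\,(2\norm u^2+4d)\big]
    \le CdL^2\exp\Big(\frac{\rho\,t^2}{1+\rho}\Big).
\]
For $i=k$, the exponential equals $e^{t^2/2}$ and $\norm{v_i}^2\le2d$. For $i\ne k$,
the exponential is $O(1)$ and $|\ip{v_i,v_k}|\le\delta d$. Summing in
\eqref{eq:expand} and using $d^2\le nL^2$ gives
\[
    \E\norm{\Xi(u)}_\F^2\le Cd^2L^2\bigg(\frac{e^{t^2/2}}m+\delta\bigg)=O(n/L^7).
\]
The $r\ge n/L^2$ matrices $\Xi(u_j)$ are i.i.d. By Chebyshev's inequality,
\eqref{eq:dev} has conditional probability at most
\[
    \frac{(28L^2)^2}{r}\,\E\norm{\Xi(u)}_\F^2=O(1/L).
\]
The assumptions made in Step~1 hold with high probability, so $\P(\PR)\to0$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Both sides of the threshold come from comparing a Gaussian tail with $1/n$. Above
it, the bound $ne^{-(L+h)^2/2}\ll1$ leaves so few weak queries that a second pass
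removes them. Below it, the bound $ne^{-t^2/2}\gg1$ gives each query so many
strong competitors that their average concentrates. Every other step needs only
rough estimates.

Let $d_{\mathrm c}(n)$ be the least $d$ with $\P(\PR)\ge1/2$. For large $n$,
Propositions~\ref{prop:ach} and~\ref{prop:imp} give
\[
    -12\log\log n\ \le\ \frac{d_{\mathrm c}(n)^2}{n}-2\log n\ \le\
    C\sqrt{\log n}\,\log\log n.
\]
\citet{barnfield} conjecture that the middle quantity is
$(-3+o(1))\log\log n$. Our lower bound has this order, with a constant that we
have not optimized. Our upper bound does not, and we do not prove the conjecture.

\subsection*{Disclosure of AI Assistance}

This note, including its proofs, was written by an AI system (Claude). It has not
been refereed or formally verified.

\end{document}
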